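\documentclass[twocolumn,amssymb,nobibnotes,aps,pra,10pt]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{bbm,bm,mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\Id}{\mathbbm{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hs}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A short proof of the Bayesian risk bound for Bell diagonal states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two nodes of a quantum network can estimate a shared Bell diagonal state with
local Pauli parity checks. Kaufmann, Quadeer, and Elkouss bounded the average
risk of Bayesian mean estimation for $N$ such checks and thereby showed that it
improves on direct inversion. We give a proof that evaluates no likelihood or
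posterior distribution, and that yields the strictly smaller bound
$9/[5(N+12)]$. It rests on the observation that three parity checks, like one
Bell state measurement, produce an unbiased estimate of unit Hilbert-Schmidt
norm.
\end{abstract}

\maketitle

\section{Introduction}

Key distribution~\cite{Ekert}, teleportation~\cite{Bennett}, and many other
network tasks consume Bell pairs. Pauli errors turn such a pair into a mixture of
the four Bell states, and the nodes have to learn the weights of this mixture
from a limited number of copies. A measurement in the Bell basis would sample the
weights directly, but it is nonlocal. The natural local substitute is a Pauli
parity check, in which both nodes measure the same Pauli operator and compare
their results.

The error of direct inversion in both settings was computed by Fischer
\emph{et al.}~\cite{Fischer} for the corresponding problem of Pauli channel
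estimation. Kaufmann, Quadeer, and Elkouss~\cite{KQE} analyzed Bayesian mean
estimation (BME)~\cite{BlumeKohout} as well. Their main
result~\cite[Lemma III.6]{KQE} is that, for a uniform prior and $N/3$ parity
checks in each basis, the average Hilbert-Schmidt risk of BME is at most
$(N+3)/[5(N/3+2)^2]$, which is below the value $9/(5N)$ of direct inversion.
Their proof, the only one we know of, compares BME with an auxiliary estimator.
They enlarge the state space to a cube, normalize the likelihood on it, identify
a product of Beta distributions, and compute the risk of its mean from binomial
moments. Later work on graph-diagonal states~\cite{Wang,Moreno} concerns the
sample complexity of two-copy measurements.

We keep the comparison with an auxiliary estimator and replace the rest. The
three signs obtained from one parity check in each basis define a matrix of unit
norm whose mean is the true state. The outcome of a Bell state measurement has
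the same two properties, and they alone fix the risk of Laplace's add-one rule.
A single application of the Pythagorean identity therefore covers both
measurements and improves the bound to $9/[5(N+12)]$.

The ingredients are classical. Using an affine estimator, whose risk involves
only two moments, is the linear Bayes method of B\"uhlmann~\cite{Buhlmann} and
Hartigan~\cite{Hartigan}. Add-one and related rules are discussed in the context
of tomography by Ng and Englert~\cite{NgEnglert}. The expression of the error of
linear tomography as a constant minus the purity appears in the work of
Scott~\cite{Scott}, and we borrow the word \emph{snapshot} from classical
shadows~\cite{Huang}. Our contribution is to apply these ideas to triples of
parity checks.

After fixing notation, we compute the risk for a general sequence of snapshots
(Lemma~\ref{lem:snap}). We apply this first to Bell state measurements and then
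to separable measurements, where we obtain the main bound
(Theorem~\ref{thm:main}). The theorem uses only Sec.~\ref{sec:prelim} and
Lemma~\ref{lem:snap}. The remaining statements recover the other risk formulas of
Ref.~\cite{KQE}.

\section{Preliminaries}
\label{sec:prelim}

Besides the definitions, we need two elementary facts: the mean purity of a Bell
diagonal state and the optimality of the posterior mean. Throughout, $\Id$ is the
$4\times4$ identity and $\hs{A}^2=\tr A^2$ for a Hermitian matrix $A$.

\subsection{Bell diagonal states}

Let $\Psi_1,\dots,\Psi_4$ be the projectors onto the Bell states. A Bell diagonal
state is a mixture $\rho=\sum_k\theta_k\Psi_k$, with $\bm\theta$ in the
probability simplex. In terms of the Pauli matrices it reads~\cite{Horodecki}
\begin{equation}
\label{eq:pauli}
  \rho(\bm t)=\frac14\Bigl(\Id+\sum_{i=1}^3t_i\,\sigma_i\otimes\sigma_i\Bigr),
\end{equation}
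where $t_i=\tr[\rho\,(\sigma_i\otimes\sigma_i)]$. We use Eq.~\eqref{eq:pauli} for
every $\bm t\in\R^3$, whether or not the matrix is positive. Its four terms are
orthogonal, so
\begin{equation}
\label{eq:norm}
  \hs{\rho(\bm t)}^2=\frac{1+t_1^2+t_2^2+t_3^2}{4}.
\end{equation}

Let $\pi$ be the uniform distribution on the simplex. The region $\theta_k\ge u$
is a copy of the simplex scaled by $1-u$, and so has probability $(1-u)^3$. The
mean purity is therefore
\begin{equation}
\label{eq:purity}
  \E_\pi\hs{\rho}^2=4\,\E_\pi\theta_1^2=4\int_0^12u(1-u)^3\,du=\frac25 .
\end{equation}

\subsection{State estimation}

An estimator $\hat\rho$ assigns a Hermitian matrix $\hat\rho(X)$ to the record
$X$ of measurement outcomes. It is unbiased if $\E_{X|\rho}\,\hat\rho(X)=\rho$
for every Bell diagonal state $\rho$. The direct inversion estimate $\hat\rho_T$
is the matrix of the form~\eqref{eq:pauli} whose outcome probabilities equal the
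observed frequencies. The Bayesian mean estimate is the conditional expectation
$\hat\rho_B(X)=\E[\rho\,|\,X]$, where $\rho$ is drawn from $\pi$.

\subsection{Estimation risk}

The risk and the average risk of an estimator are
\begin{equation}
\begin{aligned}
  R(\rho,\hat\rho)&=\E_{X|\rho}\hs{\hat\rho(X)-\rho}^2,\\
  r(\pi,\hat\rho)&=\E_\pi R(\rho,\hat\rho).
\end{aligned}
\end{equation}
Given $X$, the matrix $\hat\rho-\hat\rho_B$ is fixed and $\hat\rho_B-\rho$ has
mean zero. Hence
\begin{equation}
\label{eq:opt}
  r(\pi,\hat\rho)=r(\pi,\hat\rho_B)+\E\hs{\hat\rho-\hat\rho_B}^2
  \ge r(\pi,\hat\rho_B).
\end{equation}
This holds even if $\hat\rho$ takes unphysical values.

\section{Results}

We call Hermitian matrices $A_1,\dots,A_n$ computed from the record $X$
\emph{unit snapshots} if, for each fixed Bell diagonal state $\rho$, they are
independent and satisfy
\begin{equation}
  \E_{X|\rho}\,A_j=\rho,\qquad \hs{A_j}=1 .
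\end{equation}
From $n\ge1$ snapshots we form the sample mean and the add-one estimator,
\begin{equation}
\label{eq:estimators}
  \bar A=\frac1n\sum_{j=1}^nA_j,\qquad
  \hat\rho_L=\frac{1}{n+4}\Bigl(\Id+\sum_{j=1}^nA_j\Bigr).
\end{equation}
Their risks do not depend on which measurement produced the snapshots.

\begin{lemma}[Unit snapshots]
\label{lem:snap}
For any $n$ unit snapshots,
\begin{align}
  R(\rho,\bar A)&=\frac{1-\hs{\rho}^2}{n},\label{eq:RT}\\
  R(\rho,\hat\rho_L)&=\frac{n(1-\hs{\rho}^2)+16\hs{\rho}^2-4}{(n+4)^2},
  \label{eq:RL}
\end{align}
and the average risks are
\begin{equation}
\label{eq:avg}
  r(\pi,\bar A)=\frac{3}{5n},\qquad r(\pi,\hat\rho_L)=\frac{3}{5(n+4)} .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\rho$ and write
\begin{equation}
\label{eq:split}
  (n+4)(\hat\rho_L-\rho)=\sum_{j=1}^n(A_j-\rho)+(\Id-4\rho).
\end{equation}
The terms $A_j-\rho$ are independent with mean zero and the last term is
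constant, so the mean squared norms add. Each $A_j-\rho$ contributes
$1-\hs{\rho}^2$, and $\hs{\Id-4\rho}^2=16\hs{\rho}^2-4$. This proves
Eq.~\eqref{eq:RL}, and the sum over $j$ alone gives Eq.~\eqref{eq:RT}. By
Eq.~\eqref{eq:purity}, the numerators in Eqs.~\eqref{eq:RT} and~\eqref{eq:RL}
have averages $3/5$ and $3(n+4)/5$.
\end{proof}

\subsection{Bell state measurements}

Bell state measurements are the model for the definitions above. This subsection
recovers Lemmas III.1--III.3 of Ref.~\cite{KQE} and is not needed for the main
theorem.

\begin{lemma}[Bell state measurements]
\label{lem:bell}
For $N$ Bell state measurements, the observed projectors are $n=N$ unit
snapshots, with $\hat\rho_T=\bar A$ and $\hat\rho_B=\hat\rho_L$. The risks of the
two estimators are thus given by Eqs.~\eqref{eq:RT}--\eqref{eq:avg} with $n=N$.
\end{lemma}

\begin{proof}
The projector $\Psi_k$ has unit norm and is observed with probability $\theta_k$.
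If it occurs $x_k$ times, then $\bar A=\sum_k(x_k/N)\Psi_k=\hat\rho_T$. The
posterior density is proportional to $\prod_k\theta_k^{x_k}$. Dirichlet's
integral
\begin{equation}
  \E_\pi\prod_k\theta_k^{m_k}=\frac{3!\,\prod_km_k!}{(3+\sum_km_k)!},
\end{equation}
valid for integers $m_k\ge0$, shows that $\theta_k$ has posterior mean
$(x_k+1)/(N+4)$. Since $\sum_k\Psi_k=\Id$, this says $\hat\rho_B=\hat\rho_L$.
\end{proof}

Reference~\cite{KQE} obtains a matching lower bound for unbiased estimators from
the quantum Cram\'er-Rao inequality. The classical Lehmann-Scheff\'e
argument~\cite{Lehmann} gives it without Fisher information, and needs no
separate treatment of rank-deficient states.

\begin{lemma}[Unbiased estimators]
\label{lem:lower}
For any joint measurement on $N$ copies of a Bell diagonal state $\rho$, every
unbiased estimator satisfies $R(\rho,\hat\rho)\ge(1-\hs{\rho}^2)/N$.
\end{lemma}

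\begin{proof}
Expand $\rho^{\otimes N}=\sum_{\bm x}p(\bm x|\bm\theta)\,\tau_{\bm x}$. Here
$p(\bm x|\bm\theta)=N!\prod_k\theta_k^{x_k}/x_k!$, and $\tau_{\bm x}$ is the
uniform mixture of the products of $N$ Bell projectors in which $\Psi_k$ appears
$x_k$ times. Let $h(\bm x)$ be the mean of $\hat\rho$ when the measurement is
applied to $\tau_{\bm x}$. It does not depend on $\bm\theta$. As both $\hat\rho$
and the estimator $\hat\rho_T$ of Lemma~\ref{lem:bell} are unbiased,
\begin{equation}
  \sum_{\bm x}p(\bm x|\bm\theta)\bigl[h(\bm x)-\hat\rho_T(\bm x)\bigr]=0
\end{equation}
on the simplex. The left side is a homogeneous polynomial in $\bm\theta$, so it
vanishes on the whole positive orthant and its coefficients are zero. Thus
$h=\hat\rho_T$, and Jensen's inequality gives
\begin{equation}
  R(\rho,\hat\rho)\ge\sum_{\bm x}p(\bm x|\bm\theta)\hs{h(\bm x)-\rho}^2
  =R(\rho,\hat\rho_T).
\end{equation}
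Equation~\eqref{eq:RT} completes the proof.
\end{proof}

\subsection{Separable measurements}

\subsubsection{Ordered Pauli parity checks}

In a parity check in basis $i$, each node measures $\sigma_i$ on its qubit and
the two results are multiplied. The product is a sign $s_i=\pm1$ with mean $t_i$.
The checks are called ordered if each of the three bases is used on a fixed third
of the copies.

\begin{theorem}[BME, ordered parity checks]
\label{thm:main}
Let $N$ be a positive multiple of $3$, and let a Bell diagonal state drawn from
the uniform prior $\pi$ be measured with $N/3$ parity checks in each basis. Then
\begin{equation}
\label{eq:main}
  r(\pi,\hat\rho_B)\le\frac{9}{5(N+12)}<\frac{N+3}{5(N/3+2)^2}.
\end{equation}
\end{theorem}

\begin{proof}
Group the checks into $n=N/3$ triples, each with one check per basis, and assign
to a triple with signs $\bm s=(s_1,s_2,s_3)$ the matrix $\rho(\bm s)$. This
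matrix has mean $\rho(\bm t)$ by Eq.~\eqref{eq:pauli} and unit norm by
Eq.~\eqref{eq:norm}. Different triples use different copies, so we have $n$ unit
snapshots. By Eqs.~\eqref{eq:opt} and~\eqref{eq:avg},
\begin{equation}
  r(\pi,\hat\rho_B)\le r(\pi,\hat\rho_L)=\frac{3}{5(n+4)}=\frac{9}{5(N+12)} .
\end{equation}
The second inequality in Eq.~\eqref{eq:main} is equivalent to
$(N+6)^2<(N+3)(N+12)$, whose right side exceeds the left by $3N$.
\end{proof}

For these snapshots, $\bar A$ is Eq.~\eqref{eq:pauli} evaluated at the empirical
means of the signs, that is, the direct inversion estimate. Lemma~\ref{lem:snap}
therefore also gives Lemma III.5 of Ref.~\cite{KQE},
\begin{equation}
  R(\rho,\hat\rho_T)=\frac{3(1-\hs{\rho}^2)}{N},\qquad
  r(\pi,\hat\rho_T)=\frac{9}{5N}.
\end{equation}
In terms of average risk, BME with $N$ parity checks is thus at least as good as
direct inversion with $N+12$ checks. By Lemma~\ref{lem:bell}, it is also at least
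as good as BME with $N/3$ Bell state measurements.

The proof has a simple geometric reading. The eight possible snapshots are the
corners of the cube $[-1,1]^3$. Four of them are the Bell states $\Psi_k$, and the
other four are the unphysical matrices $\Id/2-\Psi_k$. All eight have the same
norm, so the risk calculation does not distinguish them.

\subsubsection{Random Pauli parity checks}

For completeness we include the one remaining risk formula,
Lemma III.4 of Ref.~\cite{KQE}. Here we follow the conditioning argument of that
work and claim no simplification. Each basis is now chosen independently and
uniformly, and $\hat t_i$ is the mean of the signs observed in basis $i$, or $0$
if there are none. Basis $i$ is used $y$ times with probability
$(2/3)^N\binom Ny2^{-y}$. The mean-square error of $\hat t_i$ is then
$(1-t_i^2)/y$ if $y\ge1$ and $t_i^2$ if $y=0$. Since the loss is
$\frac14\sum_i(\hat t_i-t_i)^2$, Eqs.~\eqref{eq:norm} and~\eqref{eq:purity} give
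\begin{align}
  R&=\Bigl(\frac23\Bigr)^{N}
     \Bigl[G_N\bigl(1-\hs{\rho}^2\bigr)+\hs{\rho}^2-\frac14\Bigr],
     \label{eq:Rrandom}\\
  r&=\Bigl(\frac23\Bigr)^{N}\Bigl[\frac35G_N+\frac3{20}\Bigr],
\end{align}
where $G_N=\sum_{y=1}^N\binom Ny2^{-y}/y$.

In the notation of Ref.~\cite{KQE}, $G_N=Ng(N)/2$ with
$g(N)={}_3F_2(1,1,1-N;2,2;-1/2)$, and Eq.~\eqref{eq:Rrandom} agrees with the risk
stated there. In the average risk, the coefficient of $g(N)$ should read $3N/10$
instead of the printed $N/5$. For $N=1$, for example, a direct calculation gives
$r=\frac14(\frac45+\frac15+\frac15)=\frac3{10}$.

\section{Discussion}

We derived the Bayesian risk bound for ordered parity checks from the mean purity
$2/5$ and the orthogonal decomposition in Eq.~\eqref{eq:split}. The same
decomposition shows where the improvement comes from. For $c\ge0$, the estimator
$(c\Id/4+\sum_jA_j)/(n+c)$ has average risk
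\begin{equation}
  \frac{3\,(4n+c^2)}{20\,(n+c)^2}.
\end{equation}
The choice $c=0$ is direct inversion. The choice $c=2$ is the estimator that
Ref.~\cite{KQE} derives from the uniform prior on the cube, and it returns exactly
their bound. The minimum is attained at our choice $c=4$.

Equation~\eqref{eq:opt} remains valid if the record contains outcomes that the
snapshots ignore. This yields bounds for two measurement sets for which
Ref.~\cite{KQE} treats BME numerically. Their five mutually unbiased bases include
the three parity checks, so using each $N/5$ times gives
$r(\pi,\hat\rho_B)\le3/(N+20)$. Using each of the nine Pauli product bases $N/9$
times gives $r(\pi,\hat\rho_B)\le27/[5(N+36)]$.

Theorem~\ref{thm:main} is an upper bound. By Eq.~\eqref{eq:opt}, it exceeds the
exact average risk by $\E\hs{\hat\rho_L-\hat\rho_B}^2$, which we have not
evaluated. We have also not addressed the numerical comparison with
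maximum-likelihood estimation in Ref.~\cite{KQE}, or the conjecture made there
that parity checks are optimal among local measurements.

\end{document}
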